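# Mutual information at a thermal phase transition: Singularities of the area law in the two-dimensional Ising model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mutual information of a thermal state obeys an area law even at a phase transition. We determine how the coefficient of this law behaves at the transition of the isotropic square-lattice Ising model, for a cylinder cut between two rows in the limit of large circumference. With $t=\beta-\beta_c$, we prove that the $\beta$-derivative of the Shannon mutual information per unit length lies between two negative multiples of $\log^2(1/|t|)$ for small $t\ne0$. It therefore diverges faster than the specific heat, and the mutual information is not maximal at the critical point. The proof uses an identity that converts a change of temperature near criticality into noise on the domain walls. For the maximal Rényi mutual information we obtain a closed formula, whose derivative diverges as $\frac2\pi\log(1/|t|)$. Finally, for every two-dimensional classical nearest-neighbor model with finitely many spin values and a symmetric transfer matrix, the Rényi mutual information of order two has exactly the singularities of the free energy.

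## 1 Introduction

The mutual information measures all correlations between two regions, with no reference to an order parameter. This makes it a natural probe of phase transitions. In thermal states of local Hamiltonians, however, it is bounded by a multiple of the size of the boundary at every temperature [1]. At leading order, a transition can thus only be seen in the coefficient of the area law.

Scalet, Alhambra, Styliaris and Cirac [2] proposed measures based on Rényi divergences as alternatives, singling out the maximal one, $I_\infty$, and the measured one of order two. For classical states, both obey area laws at all temperatures. Their paper closes by asking whether $I_\infty$ has singularities at phase transitions.

To our knowledge, this has no rigorous answer for a short-range lattice spin model even for the ordinary mutual information. Wilms, Troyer and Verstraete [3] found numerically that, in the two-dimensional Ising model, it peaks inside the paramagnetic phase. Lau and Grassberger [4] confirmed this. The exact solution of the model does not give the quantity, because it involves the Shannon entropy of a single row of spins, for which no formula is known. Replica methods apply to combinations of Rényi entropies [5]. Their continuation to the Shannon case is problematic, since Stéphan, Misguich and Pasquier [6] found that Rényi index one is itself a transition point for the critical row.

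Here we answer the question for all three measures in the two-dimensional Ising model. Each is singular at $\beta_c$, and the singularities differ (Table 1). The main result is the squared logarithm for the ordinary mutual information.

| Mutual information per unit length | Behavior as $t=\beta-\beta_c\to0$ | Statement |
|---|---|---|
| Shannon, $\mathcal I_1$ | $\mathcal I_1'\asymp-\log^2(1/\lvert t\rvert)$ | Theorem 1 |
| Maximal, $\mathcal I_\infty$ | $\mathcal I_\infty'=\frac2\pi\log(1/\lvert t\rvert)+O(1)$ | Theorem 2 |
| Order two, $\mathcal I_2$ | $\mathcal I_2''=-\frac{16}\pi\log(1/\lvert t\rvert)+O(1)$ | Theorem 3 |

*Table 1: Critical behavior for a cut between two rows. Here $\asymp$ means that the ratio lies between two positive constants.*

Section 2 fixes the setting. Section 3 treats the Shannon mutual information, and Sections 4 and 5 treat the two Rényi measures. Appendix A collects known facts and elementary estimates, and Appendix B contains the longer proofs.

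## 2 Definitions

### 2.1 Mutual information per unit length

We consider spins $\pm1$ on the cylinder $\mathbb Z\times\mathbb Z_L$, with $L$ even, unit ferromagnetic nearest-neighbor coupling and no field. The regions $A$ and $B$ are the two half-cylinders. For classical states, the measures of Ref. [2] reduce to $D_\alpha(P_{AB}\|P_A\otimes P_B)$, where

$$D_\alpha(P\|Q)=\frac1{\alpha-1}\log\mathbb E_P\Big(\frac{dP}{dQ}\Big)^{\alpha-1}.$$

The limit $\alpha\to1$ is the relative entropy $D$ and gives $I(A:B)$. The limit $\alpha\to\infty$ gives $I_\infty(A:B)$. We study

$$\mathcal I_\alpha(\beta)=\lim_{L\to\infty}\frac1L D_\alpha(P_{AB}\|P_A\otimes P_B),\qquad\alpha\in\{1,2,\infty\}.$$

The existence of these limits is part of the theorems.

The rows form a stationary Markov chain. Its transfer matrix is $T=EVE$, where $V(x,y)=e^{\beta\sum_jx_jy_j}$ and $E$ is diagonal with entries $e^{\frac\beta2\sum_jx_jx_{j+1}}$. Let $\lambda$ be the largest eigenvalue of $T$, and $\psi>0$ its normalized eigenvector. One row has the law $\psi(x)^2$, and two adjacent rows have the law $\psi(x)T(x,y)\psi(y)/\lambda$. By the Markov property,

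$$\frac{dP_{AB}}{d(P_A\otimes P_B)}=\frac{T(x,y)}{\lambda\,\psi(x)\psi(y)},\tag{1}$$

where $x$ and $y$ are the two rows at the cut.

The pressure $p(\beta)=\lim L^{-1}\log\lambda$ was computed by Onsager [7]. It is continuously differentiable, and it is analytic except at $\beta_c=\frac12\log(1+\sqrt2)$, where

$$p''(\beta)=\tfrac8\pi\log(1/|t|)+O(1).\tag{2}$$

### 2.2 Domain walls on a row

Let $\tau_j=x_jx_{j+1}$, so that $\tau_j=-1$ marks a domain wall. Set $a=e^{-2\beta}\tanh\beta$, $b=e^{-2\beta}\coth\beta$, and

$$\varphi(k)=e^{i\theta(k)}=\frac{(1-ae^{ik})(1-be^{-ik})}{|1-ae^{ik}|\,|1-be^{ik}|},\qquad k\in[-\pi,\pi].$$

In the fermionic solution of the model [8], $\psi$ is a quasi-particle vacuum, and Wick's theorem gives

$$\mathbb E\prod_{j\in S}\tau_j=\det G^L_S,\qquad G^L_{jl}=\frac1L\sum_{k:\,e^{ikL}=-1}e^{-ik(j-l)}\varphi(k).\tag{3}$$

Here $S\subseteq\{1,\dots,L\}$, a subscript set denotes a principal submatrix, and $G^L$ is real orthogonal.

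For a bounded function $s$ with $s(-k)=\overline{s(k)}$, let $[s]$ be the real matrix on $\ell^2(\mathbb Z)$ with entries $\int e^{-ik(j-l)}s(k)\frac{dk}{2\pi}$. As $L\to\infty$, the entries of $G^L$ converge to those of the orthogonal matrix $G=[\varphi]$. The limiting law on an interval $W$ of $n$ bonds is

$$P_n(\tau)=2^{-n}\det\big(1+\operatorname{diag}(\tau)\,G_W\big).\tag{4}$$

It is a marginal of a Gibbs state on $\mathbb Z^2$, and hence strictly positive. We write $H_n$ for its entropy and $h=\lim H_n/n$.

The critical point is $b=1$. We use

$$m=|1-b|\asymp|t|,\qquad\xi=1/m,\qquad N=\log\xi .$$

The constants $c,C>0$ may change from line to line. They are independent of $n$, and of $\beta$ in a small neighborhood of $\beta_c$.

## 3 Singularity of the mutual information

We will see that $\mathcal I_1$ equals $h$ minus the thermodynamic entropy density. The task is therefore to differentiate $h$.

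For a function $f$ of $(\tau_j)_{j\in W}$, the expectation $\mathbb Ef$ is a polynomial in the entries of $G_W$. Let $\delta_Mf$ be its derivative in the direction of a real matrix $M$, with $f$ held fixed. A dot denotes $\partial_\beta$. With $f_n=\log P_n$, we have

$$\dot H_n=-\delta_{[\dot\varphi]}f_n .$$

A superscript $(j)$ means that $\tau_j$ is flipped. We write

$$\Delta_n=\sum_{j\in W}D\big(P_n\,\|\,P_n^{(j)}\big),\qquad\mathcal P_u(k)=\frac{1-u^2}{|1-ue^{ik}|^2}.$$

The first lemma is the central step.

**Lemma 1 (Noise identity).** *For $\beta\ne\beta_c$ and every $f$,*

$$\mathcal Nf:=\delta_{[\mathcal P_a\varphi]}f=\delta_{[\mathcal P_b\varphi]}f.\tag{5}$$

*Moreover, $c\Delta_n-Cn\le\mathcal Nf_n\le C\Delta_n+Cn$.*

The two directions in (5) are very different. Up to a sign, the first describes short-range noise on the domain walls. The second is concentrated near $k=0$, as is the singular part of $\dot\varphi$. On an interval much shorter than $\xi$, a change of temperature thus acts approximately like noise.

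A continuum counterpart of (5) can be read off from the Kadanoff–Ceva formula for collinear spins [9]. That weak noise can change an entropy rate in a singular way is known for constrained Markov sources [10].

The next lemma controls the error of this approximation. The norm $\|f\|_2$ refers to the law $P_n$, and $\|M_W\|_1$ is the trace norm.

**Lemma 2 (Response bounds).** *Let $f$ depend on an interval $W$ of $n$ bonds. Then:*

*(a) $|\delta_Mf|\le\|f\|_\infty\|M_W\|_1$.*

*(b) $|\partial\,\mathbb Ef/\partial G_{jl}|\le\frac12\|f-f^{(j)}\|_2$.*

*(c) For every bounded, real, odd function $\vartheta$,*

$$|\delta_{[i\vartheta\varphi]}f|\le\sqrt n\,\|f\|_2\Big(\int\vartheta^2\frac{dk}{2\pi}\Big)^{1/2}.$$

We also need to know how visible a single flip is. Flipping $\tau_j$ reverses all spins on one side of bond $j$. Near criticality, this can be detected separately on every length scale.

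**Lemma 3 (Cost of a flip).** *Let $t\neq0$ be sufficiently small.*

*(a) If $n\le c\,\xi$, then $P_n^{(j)}\le C\xi P_n$ pointwise. In particular, $\Delta_n\le CnN$.*

*(b) If $n\le\sqrt\xi$, then $\Delta_n\ge cn\log n-Cn$.*

The last ingredient bounds the fluctuations of the information shared by two parts of the row. It relies on the formula of Ref. [2] for the Rényi mutual information of pure states.

**Lemma 4.** *Let $U$ be an interval of $n$ bonds, and let $U'$ be a finite set of bonds disjoint from $U$. Uniformly for $\beta$ in compact subsets of $(0,\infty)$,*

$$D_{4/3}(P_{UU'}\|P_U\otimes P_{U'})\le2\operatorname{Tr}\,(1-G_U^TG_U)^{1/2}\le C\log2n .$$

*The first inequality also holds on the cylinder, with $G^L$ in place of $G$.*

The lemmas are proved in Appendices B.1 to B.4. Together they give the main result.

**Theorem 1 (Shannon mutual information).** *For the Ising model of Section 2, the limit $\mathcal I_1(\beta)$ exists and is continuous for $\beta>0$. It is continuously differentiable for $\beta\ne\beta_c$. There are $c,C,t_0>0$ such that*

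$$c\log^2\frac1{|t|}\ \le\ -\mathcal I_1'(\beta)\ \le\ C\log^2\frac1{|t|}\qquad\text{for }0<|t|<t_0 .$$

The proof is in Appendix B.5. Heuristically, a change $d\beta$ acts at the scale $\ell$ like noise of strength $\log(\xi/\ell)\,|d\beta|$. Each dyadic scale adds a constant to the cost of a flip, and the sum of $\log(\xi/\ell)$ over dyadic $\ell\le\xi$ is of order $\log^2\xi$.

By Theorem 1, $|\mathcal I_1(\beta)-\mathcal I_1(\beta_c)|\asymp|t|\log^2(1/|t|)$, and $\mathcal I_1$ decreases strictly through $\beta_c$. Since $\mathcal I_1\le2\beta$ [1], its maximum on $(0,\beta_c]$ is attained strictly inside the paramagnetic phase. This proves the existence of the paramagnetic peak observed in Refs. [3,4].

## 4 Maximal Rényi mutual information

By (1), computing $I_\infty$ means minimizing $E^{-1}\psi$ over all $2^L$ rows. This is the partition function of a half-cylinder in a boundary field with arbitrary signs. The minimizer can be found exactly.

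**Lemma 5.** *For every $\beta>0$ and even $L$, the function $E^{-1}\psi$ is minimal at the alternating row $x_j=(-1)^j$.*

The proof uses an instance of Baxter's Z-invariance [11]. It replaces the square lattice by a triangular one with the same row distribution, on which the alternating row exerts no field. We can now answer the question of Ref. [2] for this model.

**Theorem 2 (Maximal Rényi mutual information).** *For the Ising model of Section 2 and every $\beta>0$,*

$$\mathcal I_\infty(\beta)=-p(\beta)-\frac1\pi\int_0^\pi\log\sin\frac{\theta(k)}2\,dk,$$

*where $\theta(k)\in(0,\pi)$. This function is continuous, and $\mathcal I_\infty'(\beta)=\frac2\pi\log(1/|t|)+O(1)$ as $t\to0$.*

Both statements are proved in Appendix B.6. Note that $\mathcal I_\infty$ increases through the transition, while $\mathcal I_1$ decreases.

## 5 Rényi mutual information of order two

At order two the eigenvector $\psi$ cancels, so no exact solution is needed.

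**Theorem 3 (Order two).** *Consider a translation-invariant classical nearest-neighbor model on $\mathbb Z^2$ with finitely many spin values and finite interaction energies. Suppose that the interaction between rows is symmetric in its two spins, and let $p$ be the pressure. Then $\mathcal I_2$ exists and $\mathcal I_2+2p$ is real-analytic in $\beta$. For the Ising model,*

$$\mathcal I_2''(\beta)=-\tfrac{16}\pi\log(1/|t|)+O(1).$$

*Proof.* The transfer matrix, defined as in Section 2, is symmetric. Hence (1) holds, and

$$e^{D_2}=\sum_{x,y}\frac{\psi(x)T(x,y)\psi(y)}\lambda\cdot\frac{T(x,y)}{\lambda\psi(x)\psi(y)}=\lambda^{-2}\sum_{x,y}T(x,y)^2 .$$

The last sum is the partition function of a periodic ladder of length $L$. It equals $\operatorname{Tr}M^L$ for a matrix $M$ of fixed size with positive, analytic entries. The largest eigenvalue $\mu(\beta)$ of $M$ is simple and hence analytic. Thus $\mathcal I_2=\log\mu-2p$, and the last claim follows from (2). ∎

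## 6 Conclusion

The area-law coefficient detects the Ising transition for all three measures. Order two reproduces the singularity of the free energy. The maximal measure has a logarithmically divergent slope. The slope of the ordinary mutual information carries a second logarithm.

Several questions remain open. We have not shown that $\mathcal I_1'/\log^2(1/|t|)$ converges. Equation (14) below expresses its size through the entropy produced by noise, and may be a starting point. Our methods also do not cover other Rényi orders or non-commuting Hamiltonians.

## Appendix A: The Ising model and free fermions

### A.1 Known results

We use two standard properties of ferromagnetic Ising models [12]. The first is Griffiths' inequality $\langle\sigma_S\sigma_{S'}\rangle\ge\langle\sigma_S\rangle\langle\sigma_{S'}\rangle$ for products of spins in zero field. The second is stochastic monotonicity in the boundary condition.

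At $\beta_c$, the Gibbs state on $\mathbb Z^2$ is unique, and the following hold.

- **(F1)** Along a row, $\langle x_0x_r\rangle\asymp r^{-1/4}$ for $r\ge1$ [13].
- **(F2)** Every sum $X$ of spins satisfies $\langle X^4\rangle\le3\langle X^2\rangle^2$ [14].
- **(F3)** In a box of radius $r$ with plus boundary condition, the central spin has mean at most $Cr^{-1/8}$ [15].

We also use Bernstein's inequality $\|F'\|_\infty\le n\|F\|_\infty$ for trigonometric polynomials of degree at most $n$.

### A.2 Estimates on the symbol

For all $\beta$ we have $a<b$ and $a\le3-2\sqrt2<\frac13$. At $\beta_c$ we have $\dot b=-4$. Write $\omega_u=|1-ue^{ik}|$, so that $\omega_a\asymp1$ and $\omega_b\asymp m+|k|$. Direct calculation gives

$$\sin\theta=\frac{(b-a)\sin k}{\omega_a\omega_b},\qquad\cos\theta=\frac{1+ab-(a+b)\cos k}{\omega_a\omega_b},$$

$$\partial_k\theta=\tfrac12(\mathcal P_b-\mathcal P_a),\qquad\dot\theta=\Big(\frac{\dot b}{\omega_b^2}-\frac{\dot a}{\omega_a^2}\Big)\sin k .\tag{6}$$

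We take $\theta$ odd, with values in $(0,\pi)$ for $0<k<\pi$. Uniformly on compact sets of $\beta$, it follows that

$$|\mathcal P_b|+|k\,\partial_k\mathcal P_b|\le\frac{Cm}{m^2+k^2},\qquad|\dot\theta|\le\Big|\frac{\dot\theta}{\sin\theta}\Big|\le\frac C{m+|k|},\qquad\cos\theta\ge-\frac{Cm}{|k|}.\tag{7}$$

For $\beta$ near $\beta_c$ and $m\le k\le1$, the same formulas give $\sin\theta\ge c$ and

$$\theta=\frac\pi2+O\Big(k+\frac mk\Big),\qquad\dot\theta=-\frac4k\Big(1+O\Big(k+\frac mk\Big)\Big).\tag{8}$$

Finally, for $\beta\neq\beta_c$ let $\kappa=\int\mathcal P_b\varphi\frac{dk}{2\pi}$. Since $\partial_k\varphi$ integrates to zero, (6) gives $\kappa=\int\mathcal P_a\varphi\frac{dk}{2\pi}$. This expression is continuous at $\beta_c$. There, $\mathcal P_a=-2\partial_k\theta$ on $(0,\pi)$, and $\theta$ runs from $\pi/2$ to $0$. Hence $\kappa\to2/\pi$ as $t\to0$.

### A.3 Fock space representation

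Let $G$ be any real orthogonal matrix on a finite or countable index set. Consider the fermionic Fock space over this set, with vacuum $\Omega$ and annihilation operators $\mathsf c(u)$. For real vectors $u$, define

$$\gamma(u)=\mathsf c(u)^*+\mathsf c(u),\qquad\gamma_j=\gamma(e_j),\qquad\bar\gamma_j=\mathsf c(Ge_j)^*-\mathsf c(Ge_j).$$

Every $\gamma(u)$ has norm $|u|$ and anticommutes with every $\bar\gamma_j$. The vacuum expectations are

$$\langle\gamma_j\gamma_l\rangle=\delta_{jl},\qquad\langle\bar\gamma_j\bar\gamma_l\rangle=-\delta_{jl},\qquad\langle\gamma(u)\bar\gamma_l\rangle=(u^TG)_l .$$

The operators $\tau_j=\gamma_j\bar\gamma_j$ are commuting self-adjoint involutions. By Wick's theorem, $\langle\prod_{j\in S}\tau_j\rangle=\det G_S$. Their joint law is therefore (4). In particular, (4) is a probability distribution for every orthogonal $G$.

## Appendix B: Technical proofs

### B.1 Proof of Lemma 1

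Conjugating $G_W$ by $\operatorname{diag}(e^{sj})$ leaves all principal minors unchanged, and so it leaves $\mathbb Ef$ unchanged. Differentiating at $s=0$ shows that $\delta_Mf=0$ for $M_{jl}=(j-l)G_{jl}$. For $\beta\ne\beta_c$ the symbol is smooth, and integration by parts gives $M=[\varphi\,\partial_k\theta]$. With (6), this proves (5).

For a unit vector $w$, let $P^w$ be the law (4) of the orthogonal matrix $(1-2ww^T)G$. Determinants are affine along rank-one directions. Hence

$$2\,\delta_{ww^TG}f_n=\mathbb E_{P_n}f_n-\mathbb E_{P^w}f_n=D(P^w\|P_n)+H(P^w)-H(P_n).$$

We need two cases.

- If $w=e_j$ with $j\in W$, then $P^w=P_n^{(j)}$. Since the flip is an involution, the right side equals $D(P_n\|P_n^{(j)})$. Summing over $j$ gives $\delta_Gf_n=\Delta_n/2$.
- If $w$ is supported on two sites, then $P^w$ and $P_n$ have the same marginal on the remaining sites. The right side is then at least $-2\log2$. It vanishes if neither site lies in $W$.

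The matrix $[\mathcal P_a]$ has entries $a^{|j-l|}$, so

$$[\mathcal P_a]=\frac{1-3a}{1-a}\,1+\sum_{j<l}a^{l-j}(e_j+e_l)(e_j+e_l)^T=\frac{1+a}{1-a}\,1-\sum_{j<l}a^{l-j}(e_j-e_l)(e_j-e_l)^T .$$

The pairs that meet $W$ have total weight at most $Cn$. We multiply on the right by $G$ and apply the two cases. As $a<\frac13$, the first decomposition gives the lower bound on $\mathcal Nf_n$. The second gives the upper bound. ∎

### B.2 Proof of Lemma 2

In the representation of Appendix A.3, we claim that

$$\delta_{uv^TG}f=\tfrac12\big\langle[f,\gamma(u)]\,\gamma(v)\big\rangle .\tag{9}$$

By linearity, it suffices to take $u=e_j$ and $f=\prod_{l\in S}\tau_l$. Note that $\gamma_jf=f^{(j)}\gamma_j$. If $j\notin S$, both sides vanish. If $j\in S$, the right side is

$$\langle f\gamma_j\gamma(v)\rangle=\Big\langle\prod_{l\in S\setminus j}\tau_l\;\gamma(v)\bar\gamma_j\Big\rangle .$$

In Wick's expansion, every $\bar\gamma$ must be paired with a $\gamma$. The result is $\det G_S$ with row $j$ replaced by the corresponding entries of $v^TG$, which is the left side of (9).

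(a) Since $uv^T=u(Gv)^TG$, equation (9) gives $|\delta_{uv^T}f|\le\|f\|_\infty|u||v|$. Now use the singular value decomposition of $M_W$.

(b) Take $u=e_j$ and $v=Ge_l$. The right side of (9) becomes $\frac12\langle(f-f^{(j)})\Omega,\gamma_j\gamma(v)\Omega\rangle$, and the second vector has norm one.

(c) We have $[i\vartheta\varphi]=MG$, where $M=[i\vartheta]$ is real and antisymmetric. Only the rows of $M$ in $W$ matter, so we set $M_{jl}=0$ when neither index lies in $W$. The numbers $\langle\gamma_jf\gamma_l\rangle$ are real and symmetric in $j,l$. They therefore cancel in (9), which leaves

$$\delta_{MG}f=\sum_{j<l}M_{jl}\langle f\Omega,\gamma_j\gamma_l\Omega\rangle .$$

The vectors $\gamma_j\gamma_l\Omega$ with $j<l$ are orthonormal. Moreover, $\sum_{j<l}M_{jl}^2\le n\int\vartheta^2\frac{dk}{2\pi}$ by Parseval's identity. The Cauchy–Schwarz inequality gives the claim. ∎

Taking $\vartheta=\dot\theta$ and using (7), we obtain in particular

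$$|\delta_{[\dot\varphi]}f|\le C\sqrt{n\xi}\,\|f\|_2 .\tag{10}$$

### B.3 Proof of Lemma 3

**Part (a).** We first reduce to the configuration $\mathbf 1$ without domain walls.

A cylinder of finite length is a planar graph. Its spin configurations, up to a global flip, correspond to the even subgraphs of the dual graph, with weight $e^{-2\beta}$ per edge. Let $\langle\cdot\rangle^*$ be the ferromagnetic Ising model on the dual graph with $\tanh\beta^*=e^{-2\beta}$, after deleting the edges dual to $W$. Let $\varepsilon_j$ be the product of the two dual spins at the ends of the edge dual to $j$.

If $S\subseteq W$ is the set of walls of $\tau$, the high-temperature expansion of this model gives

$$P(\tau)\propto e^{-2\beta|S|}\Big\langle\prod_{l\in S}\varepsilon_l\Big\rangle^* .$$

By Griffiths' inequality,

$$\frac{P(\tau^{(j)})}{P(\tau)}\ge e^{-2\beta}\langle\varepsilon_j\rangle^*=\frac{P(\mathbf 1^{(j)})}{P(\mathbf 1)} .$$

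This inequality between ratios survives the limits of infinite length and circumference. It thus suffices to prove that $q:=P_n(\mathbf 1^{(j)})/P_n(\mathbf 1)\ge cm$.

Let $v=(1+G_W)^{-1}e_j$, extended by zero outside $W$. The matrix determinant lemma applied to (4) gives $q=2v_j-1$. The vector $(1+G)v-e_j$ vanishes on $W$ and equals $Gv$ outside $W$. As $G$ is orthogonal, its squared norm is $|v|^2-|e_j-v|^2=2v_j-1$. Therefore

$$q=\int|(1+\varphi)F-1|^2\frac{dk}{2\pi},\qquad F(k)=\sum_{l\in W}v_le^{i(l-j)k}.$$

Here $F$ has degree less than $n$, and $F(0)$ is real.

By (7) and (8), we can fix a constant $C_1\ge1$ such that, with $k_*=C_1m$,

$$\theta\le2\pi/3\ \text{ on }[k_*,\pi],\qquad\theta\ge\pi/3\ \text{ on }[k_*,2k_*].$$

Then $|1+\varphi|\ge1$ for $|k|\ge k_*$, and so

$$2\pi q\ge\int_{|k|\ge k_*}\big|F-(1+\varphi)^{-1}\big|^2dk .$$

Assume $nk_*\le1/64$, which is the hypothesis $n\le c\,\xi$.

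- If $\|F\|_\infty\ge4$, Bernstein's inequality gives $|F|\ge2$ on an arc of length $1/n$. The integral is then at least $1/n-2k_*\ge k_*$.
- If $\|F\|_\infty<4$, it gives $|\operatorname{Im}F|\le8nk_*\le\frac18$ on $[k_*,2k_*]$. On this interval, $|\operatorname{Im}(1+\varphi)^{-1}|=\frac12\tan\frac\theta2\ge\frac14$. The integral is then at least $k_*/64$.

In both cases $q\ge cm$.

**Part (b).** Let $W=\{1,\dots,n\}$ and $n/4\le j\le3n/4$. We construct a test for the flip of $\tau_j$, first at $\beta_c$.

Fix a large integer $K\ge8$. For each $s\ge1$ such that $\ell=K^s\le n/8$, set

$$X_s=\ell^{-7/8}\sum_{\ell\le r<2\ell}x_{j+r},\qquad Y_s=\ell^{-7/8}\sum_{\ell\le r<2\ell}x_{j-r}.$$

By (F1) and (F2), $\mathbb EX_sY_s\ge c$, and the fourth moments of $X_s$ and $Y_s$ are at most $C$. Let $\chi$ be truncation to $[-R,R]$, and put $\zeta_s=\chi(X_s)\chi(Y_s)$. For a large constant $R$ we have $\mathbb E\zeta_s\ge c_1>0$. Both $R$ and $c_1$ are independent of $s$ and $K$.

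Let $\mathcal F_s$ be generated by the spins outside the box of radius $K\ell/2$ around site $j$. Given $\mathcal F_s$, the measure in the box can be coupled monotonically with the one that has plus boundary condition. By (F3), this changes $X_s$ and $Y_s$ in $L^1$ by at most

$$C\ell^{1/8}(K\ell)^{-1/8}=CK^{-1/8}.$$

Hence $\mathbb E[\zeta_s|\mathcal F_s]$ varies by at most $CRK^{-1/8}$ over all boundary conditions. For $K$ large, it is always at least $c_1/2$.

The variables $\zeta_{s'}$ with $s'>s$ are $\mathcal F_s$-measurable. We apply Azuma's inequality, going from large to small scales. The event $\mathcal E=\{\sum_s\zeta_s>0\}$ then satisfies $P(\mathcal E^c)\le Cn^{-c}$.

This event depends only on $(\tau_l)_{l\in W}$. Integrating (10) from $\beta_c$ to $\beta$ shows that its probability changes by at most $C\sqrt{nm}$. For $n\le\sqrt\xi$ this is at most $Cn^{-1/2}$. Thus $P_n(\mathcal E^c)\le Cn^{-c}$ also at $\beta$.

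Flipping $\tau_j$ reverses the sign of every $\zeta_s$, so $P_n^{(j)}(\mathcal E)\le Cn^{-c}$. Data processing gives $D(P_n\|P_n^{(j)})\ge c\log n-C$. Summing over $j$ proves (b). ∎

### B.4 Proof of Lemma 4

The operators $\gamma_j,\bar\gamma_j$ with $j\in U$ generate a full matrix algebra on $\mathbb C^{2^n}$. This splits the Fock space into two tensor factors. Every $\tau_l$ with $l\notin U$ commutes with the algebra, and so acts on the second factor.

By the singular value decomposition of $G_U$, the reduced state $\rho_U$ of $\Omega$ is a product of two-level states with eigenvalues $(1\pm\nu_r)/2$. Here $\nu_r$ are the singular values of $G_U$.

Lemma 5 of Ref. [2] states that the sandwiched Rényi mutual information of order $\alpha\in(1,2)$ of a pure state equals twice its Rényi entanglement entropy of order $2/\alpha-1$. We take $\alpha=4/3$ and apply data processing [16] to the measurement of the $\tau_j$. This gives

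$$D_{4/3}(P_{UU'}\|P_U\otimes P_{U'})\le2S_{1/2}(\rho_U)=2\sum_r\log\Big(1+\sqrt{1-\nu_r^2}\Big)\le2\operatorname{Tr}(1-G_U^TG_U)^{1/2}.$$

So far, only the orthogonality of $G$ has been used.

The last trace is the trace norm of the block of $G$ with columns in $U$ and rows outside $U$. By (6) and (7), the $L^1$ norms of $\partial_k\varphi$ and $\partial_k^2\big((1-e^{ik})\varphi\big)$ are bounded uniformly in $m>0$. Integration by parts gives

$$|G_{jl}|\le\frac C{1+|j-l|},\qquad|G_{j,l+1}-G_{jl}|\le\frac C{(1+|j-l|)^2}.$$

These bounds extend to $m=0$ by continuity.

Let $U=\{1,\dots,n\}$. Consider the rows $j\le0$ and the columns $l\in[d,2d)\cap U$, where $d$ is a power of two. Write

$$G_{jl}=G_{jd}+\sum_{d\le r<l}(G_{j,r+1}-G_{jr}).$$

The first term has rank one and trace norm at most $Cd^{-1/2}d^{1/2}$. The second is a product of a matrix of differences, of Hilbert–Schmidt norm at most $C/d$, and a triangular matrix of ones, of Hilbert–Schmidt norm at most $d$. The block therefore has trace norm at most $C$.

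There are $O(\log2n)$ values of $d$, and the rows $j>n$ are treated in the same way. ∎

### B.5 Proof of Theorem 1

**Step 1: Reduction to the entropy of a row.** By (1), $I(A:B)=H(y)-H(y|x)$. The two rows have the same law, and $\log T(x,y)$ is linear in $\beta$. Hence

$$H(y|x)=\log\lambda-\mathbb E\log T(x,y)=\log\lambda-\beta\,\partial_\beta\log\lambda .$$

The functions $L^{-1}\log\lambda$ are convex and converge to the differentiable function $p$, so their derivatives converge as well.

Next, $H(y)=\log2+H(\tau)$. Divide the ring into blocks of $n$ bonds and a remainder. By the chain rule, $D\le D_{4/3}$ and Lemma 4, all limit points of $H(\tau)/L$ lie within $Cn^{-1}\log2n$ of $H_n/n$. Letting $n\to\infty$, we obtain

$$\mathcal I_1=h-p+\beta p' .$$

By (2), it suffices to prove the theorem with $h$ in place of $\mathcal I_1$.

**Step 2: Expansion in scales.** For four consecutive blocks $1,2,3,4$ of $n$ bonds each, define

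$$g_n=\log\frac{P_{1234}}{P_{12}P_{34}}-\log\frac{P_{23}}{P_2P_3},\qquad K_n=\mathbb Eg_n=3H_{2n}-2H_n-H_{4n}.$$

The function $g_n$ is the log-likelihood ratio between $P_{1234}$ and the Markov law $P_{12}P_{23}P_{34}/(P_2P_3)$. Hence $K_n\ge0$ and $\mathbb Ee^{-g_n}=1$, and the latter implies $\mathbb E|g_n|\le K_n+2$.

Since $(H_{2n}-H_n)/n\to h$, telescoping gives

$$h=H_2-H_1-\sum_{j\ge0}\frac{K_{2^j}}{2^{j+1}} .\tag{11}$$

Lemma 4 bounds an exponential moment of the first logarithm in $g_n$. The exponential of minus the second logarithm has mean one. By the Cauchy–Schwarz inequality and $\mathbb Ee^{-g_n}=1$, we get $\mathbb Ee^{|g_n|/6}\le(2n)^C$. Consequently, for all $u>0$,

$$\mathbb E\big[g_n^2\,;\,|g_n|>u\big]\le C(2n)^Ce^{-u/12},\qquad\|g_n\|_2^2\le C(1+K_n)\log2n .\tag{12}$$

The second bound follows from the first by taking $u$ to be a large multiple of $\log2n$.

Also, $K_n$ is the increase of the mutual information $2H_n-H_{2n}$ when $n$ is doubled. Lemma 4 thus gives $\sum_{j<J}K_{2^j}\le CJ$ for every $J\ge1$. With (12) and the Cauchy–Schwarz inequality,

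$$\|g_{2^j}\|_2\le C(j+1),\qquad\sum_{j<J}\|g_{2^j}\|_2\le CJ^{3/2}.\tag{13}$$

The series (11) converges locally uniformly in $\beta$, so $h$ is continuous. We have $\dot K_n=\delta_{[\dot\varphi]}g_n$. By (10) and (13), the differentiated series converges locally uniformly away from $\beta_c$, so $h$ is continuously differentiable there.

From now on, let $t\ne0$ be small. Set

$$\epsilon=N^{-1/3},\qquad k_j=\epsilon\,2^{-j},\qquad J=\max\{j:k_j\ge m\}.$$

Then $\epsilon\xi/2<2^J\le\epsilon\xi$, and $J\asymp N$. Lemma 3(a) applies to all intervals of length at most $2^{J+1}$.

By (10) and (13), the scales $j\ge J$ contribute at most $C\epsilon^{-1/2}N$ to $\dot h$. By (7), $\dot H_1$ and $\dot H_2$ are $O(N)$. Therefore

$$-\dot h=\sum_{j<J}2^{-j-1}\,\delta_{[\dot\varphi]}g_{2^j}+O(N^{7/6}).$$

**Step 3: The response at one scale.** Fix $n=2^j$ with $j<J$, and write $g=g_n$. We have

$$\delta_{[s]}g=\int s\,\overline R\,\frac{dk}{2\pi},\qquad R(k)=\sum_{r,l}\frac{\partial\,\mathbb Eg}{\partial G_{rl}}\,e^{i(r-l)k},$$

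where $g$ is held fixed in the derivatives. The trigonometric polynomial $R$ has degree less than $4n$. We claim that $\|R\|_\infty\le CnN$.

Split $g=g_\le+g_>$ according to whether $|g|\le C_2N$.

- The real and imaginary parts of the matrix $(e^{i(r-l)k})$ have trace norm at most $4n$. By Lemma 2(a), $g_\le$ contributes at most $8C_2nN$ to $|R|$.
- By Lemma 3(a), $\|g_>^{(r)}\|_2\le C\sqrt\xi\,\|g_>\|_2$. By Lemma 2(b), $g_>$ contributes at most $Cn^2\sqrt\xi\,\|g_>\|_2$. By (12), this is at most one if the constant $C_2$ is large.

This proves the claim. Bernstein's inequality now yields

$$|R(k)-R(0)|\le CnN\min(1,n|k|).$$

We split $\dot\varphi=i\dot\theta\varphi$ at $|k|=k_j$. By Lemma 2(c) and (7), the part with $|k|>k_j$ contributes at most $C\sqrt{n/k_j}\,\|g\|_2$. In the other part we replace $R(k)$ by $R(0)$, with an error of at most $Cn^2Nk_j$. Hence

$$\delta_{[\dot\varphi]}g=\Lambda_jR(0)+O\big(n\epsilon^{-1/2}\|g\|_2+n\epsilon N\big),\qquad\Lambda_j=\int_{|k|\le k_j}\dot\varphi\,\frac{dk}{2\pi}.$$

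The noise identity determines $R(0)$. Using (5), (7) and $\min(1,n|k|)\le\sqrt{n|k|}$, we find

$$\mathcal Ng=\int\mathcal P_b\,\varphi\,\overline R\,\frac{dk}{2\pi}=\kappa R(0)+O\big(nN\sqrt{mn}\big).$$

By (7), $|\Lambda_j|\le C(J-j+1)$ for $j\le J$. Also $mn\le2^{j-J}$, and $\kappa\to2/\pi$. We combine the last two displays, divide by $2n$ and sum over $j<J$. By (13), the errors add up to

$$O\big(\epsilon^{-1/2}N^{3/2}+\epsilon N^2+N\big)=O(N^{5/3}).$$

We conclude that

$$-\dot h=\frac1\kappa\sum_{j<J}\Lambda_j\,\frac{\mathcal Ng_{2^j}}{2^{j+1}}+O(N^{5/3}).$$

**Step 4: Summation over scales.** Put $d_j=2^{-j}\mathcal Nf_{2^j}$ and $\eta_j=2d_{j+1}-d_j$. Lemmas 1 and 3 give

$$-C\le d_j\le CN\quad\text{for }j\le J+1,\qquad d_j\ge cj-C\quad\text{for }2^j\le\sqrt\xi .$$

Moreover $\eta_0=O(1)$, because $f_1$ and $f_2$ are bounded.

By translation invariance, $\mathcal Ng_n=\mathcal N(f_{4n}-3f_{2n}+2f_n)$. Thus $2^{-j-1}\mathcal Ng_{2^j}=\eta_{j+1}-\eta_j$, and summation by parts gives

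$$\sum_{j<J}\Lambda_j(\eta_{j+1}-\eta_j)=\sum_{j=1}^J(\Lambda_{j-1}-\Lambda_j)\eta_j+\Lambda_J\eta_J-\Lambda_0\eta_0 .$$

The last two terms are $O(N)$. The imaginary part of $\dot\varphi$ is odd, and its real part is $-\dot\theta\sin\theta$. So (8) gives

$$\Lambda_{j-1}-\Lambda_j=\frac{4\log2}\pi+O\Big(k_j+\frac m{k_j}\Big).$$

These errors have a bounded sum over $j\le J$. Finally, $\sum_{j=1}^J\eta_j=\sum_{j=1}^Jd_j+O(N)$. Altogether,

$$-\dot h=\frac{4\log2}{\pi\kappa}\sum_{j=1}^Jd_j+O(N^{5/3}).\tag{14}$$

By the bounds on $d_j$, the sum lies between $cN^2-CN$ and $CN^2$. Since $N=\log(1/|t|)+O(1)$, the theorem follows. ∎

### B.6 Proofs of Lemma 5 and Theorem 2

**Lemma 5.** Choose $v>0$ with

$$\cosh(2v+\beta)\cosh(2v-\beta)=e^{4\beta}\cosh^2\beta .$$

This is possible, because the left side equals $\cosh^2\beta$ at $v=0$ and tends to infinity. Define $u$ by $e^{4u}=\cosh(2v+\beta)/\cosh(2v-\beta)$. For spins $s,s_1,s_2$, checking the cases $s_1=\pm s_2$ gives the star–triangle relation

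$$\sum_{\sigma=\pm1}e^{\sigma(\beta s+vs_1+vs_2)}=2e^\beta\cosh\beta\;e^{\beta s_1s_2+us(s_1+s_2)}.$$

Let $\widetilde V(x,y)=e^{u\sum_jy_j(x_j+x_{j+1})}$, and consider

$$\sum_{\sigma,\sigma'}\exp\sum_j\big(\beta x_j\sigma_j+v\,\sigma_j'(\sigma_j+\sigma_{j+1})+\beta\sigma_j'y_j\big).$$

Summing first over $\sigma'$ gives $(2e^\beta\cosh\beta)^L\,(VE^2\widetilde V)(x,y)$. Summing first over $\sigma$ gives the same constant times $(\widetilde VE^2V)(x,y)$. Hence $E\widetilde VE$ commutes with $T=EVE$.

Since $\lambda$ is simple, $E\widetilde VE\psi=\tilde\lambda\psi$ for some $\tilde\lambda>0$. The vector $E\psi$ is positive and invariant under the global spin flip. Therefore

$$(E^{-1}\psi)(x)=\tilde\lambda^{-1}\sum_y(E\psi)(y)\,\cosh\Big(u\sum_jy_j(x_j+x_{j+1})\Big).$$

Every hyperbolic cosine takes its minimal value when $x$ alternates. ∎

**Theorem 2.** The ratio (1) equals

$$\frac{V(x,y)}{\lambda\,(E^{-1}\psi)(x)\,(E^{-1}\psi)(y)} .$$

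The numerator is maximal whenever $x=y$. By Lemma 5, the ratio is thus maximal when $x=y$ is an alternating row. For this row $T(x,x)=1$, and (3) gives

$$2\psi(x)^2=2^{-L}\det(1-G^L)=\prod_{k:\,e^{ikL}=-1}\Big|\sin\frac{\theta(k)}2\Big| .$$

Hence

$$I_\infty(A:B)=\log2-\log\lambda-\sum_{k:\,e^{ikL}=-1}\log\Big|\sin\frac{\theta(k)}2\Big| .$$

Locally uniformly in $\beta$, we have $|\sin(\theta/2)|\ge\frac12|\sin\theta|\ge c|\sin k|$. For even $L$, the momenta stay at distance at least $\pi/L$ from $0$ and $\pm\pi$. The Riemann sums therefore converge to the stated integral, which is continuous in $\beta$ by dominated convergence.

For $\beta\ne\beta_c$, the bound (7) allows differentiation under the integral:

$$\mathcal I_\infty'=-p'-\frac1{2\pi}\int_0^\pi(1+\cos\theta)\,\frac{\dot\theta}{\sin\theta}\,dk .$$

By (7), the ranges $k<m$ and $k>1$ contribute $O(1)$. By (8), the integrand equals $-4/k+O(1+m/k^2)$ for $m\le k\le1$. Since $p'$ is bounded, $\mathcal I_\infty'=\frac2\pi\log(1/|t|)+O(1)$. ∎
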